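\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{A short proof of variance reduction\\
for purely uniformly random forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genuer proved in 2010 that the variance of a purely uniformly random forest
is asymptotically at most three fourths of the variance of one of its trees.
We give a short, self-contained proof of this theorem and of the risk bound
that goes with it. The proof passes to the limit in the cells containing the
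test point, and the fact that a tree has $k+1$ cells supplies the required
uniform integrability. No combinatorics and no remainder estimates for
binomial moments are needed. The same argument identifies the exact ratio of
the two variances, which is $(4-4\log 2)/3\approx 0.409$.

\medskip
\noindent\textbf{Key-words:} \textsc{Random forests, Regressogram, Variance
reduction, Uniform integrability.}
\end{abstract}

\section{Introduction}

A random forest, in the sense of Breiman \cite{Breiman01}, averages many
randomized tree predictors, and a basic question is how much this averaging
gains over a single tree. The question is most accessible for purely random
forests, whose partitions are drawn without looking at the data.

Genuer \cite{Genuer10} (see also \cite{Genuer12}) answered it for
\emph{purely uniformly random forests}, in which each tree cuts $[0,1]$ at
$k$ uniform points. With $n$ observations and noise variance $\sigma^2$, the
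variance of a tree is equivalent to $\sigma^2(k+1)/n$, and his main theorem
bounds the variance of a large forest by three fourths of this quantity. His
proof merges two partitions and bounds the covariance of the two trees piece
by piece, relying on Arlot's expansion of the variance of a regressogram
\cite{Arlot08}. One term is saved whenever three consecutive cuts of one
tree fall in a single cell of the other. The expected number of such triples
is then computed from densities of order statistics, binomial identities and
hypergeometric sums.

Later work writes a forest as a weighted mean of the responses, so that its
variance is governed by the overlap of two cells; see Biau \cite{Biau12},
Arlot and Genuer \cite[Appendix~A]{AG16} and Klusowski \cite{Klusowski}. The
difficulty is then that the weights have random denominators, which are
small when a cell is small. The bounds in \cite{Biau12,Klusowski} give up a
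constant factor, and this cannot be afforded here. The closest work to ours
is that of Cattaneo, Klusowski and Underwood \cite[Lemma~2]{CKU} on Mondrian
forests. Using the description of a Mondrian cell by exponential variables,
due to Mourtada, Ga\"iffas and Scornet \cite{MGS}, they found the variance
constant $(4-4\log2)/3$ per dimension, at a fixed interior point and with a
rate of convergence. They assume a H\"older design density and logarithmic
lower bounds on the parameters of the forest, and they control the
denominators through a series of lemmas on inverse binomial moments.

We borrow the weights and the exponential variables from these papers. Our
contribution is the observation that, for the integrated variance, small
cells need no separate treatment. Every term in the variance is dominated by
one random variable, the suitably scaled inverse of the number of
observations in the test cell. Its mean is at most $1+1/k$ because there are
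$k+1$ cells, and its limit in distribution has mean exactly $1$. It is
therefore uniformly integrable, so that all expectations pass to the limit
at once. Bounding the limit takes one line. This proves Genuer's theorem
under its original hypotheses, and gives in addition an asymptotic equality
valid for any number of trees.

The model is recalled in Section~\ref{framework}. Results are stated for
trees in Section~\ref{trees} and for forests in Section~\ref{forests}. After
a few closing comments in Section~\ref{conclusion}, all proofs are given in
Section~\ref{proofs}.

\section{Framework}\label{framework}

We work in the model of \cite{Genuer10}. The observations are
\[
Y_i=s(X_i)+\eps_i,\qquad i=1,\dots,n,
\]
and estimators of $s$ are evaluated at a test point $X$. The following
assumptions hold throughout:
\begin{itemize}
\item $X,X_1,\dots,X_n$ are i.i.d. on $[0,1]$, with a continuous density
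$\mu>0$;
\item $\eps_1,\dots,\eps_n$ are i.i.d., centered, of variance $\sigma^2$,
and independent of $(X,X_1,\dots,X_n)$;
\item $s$ is $C$-Lipschitz, and hence bounded.
\end{itemize}
For an interval $I\subset[0,1]$ we write $|I|$ for its length,
$p(I)=\int_I\mu$ for its probability and $N(I)=\sharp\{i: X_i\in I\}$. A
fraction whose denominator vanishes is set to $0$. Limits are taken as
$n\to\infty$, and $\Rightarrow$ denotes convergence in distribution.

\section{Risk bounds for a single tree}\label{trees}

\subsection{Tree definition}

Let $\mathbb U$ be a vector of $k=k(n)$ independent uniform points of
$[0,1]$, independent of $X$ and of the data. These points cut $(0,1]$ into
$k+1$ intervals, open on the left and closed on the right, called cells. For
$x$ in a cell $A$, the tree and its population version are
\[
\hat s_{\mathbb U}(x)=\frac1{N(A)}\sum_{i:\,X_i\in A}Y_i,
\qquad
\tilde s_{\mathbb U}(x)=\frac1{p(A)}\int_A s\,\mu .
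\]
As in \cite{Genuer10}, an empty cell predicts $0$.

\subsection{Variance, bias and risk of a tree}

The next proposition is the benchmark for forests. It is the case $q=1$ of
Theorems~\ref{var} and~\ref{risk} below and needs no proof of its own.

\begin{prop}\label{tree}
If $k\to\infty$ and $k/n\to0$, then
\begin{align*}
\E[(\hat s_{\mathbb U}(X)-\tilde s_{\mathbb U}(X))^2]
 &=\frac{\sigma^2(k+1)}n+o\Big(\frac kn\Big),\\
\E[(\tilde s_{\mathbb U}(X)-s(X))^2]&\le\frac{6C^2}{(k+1)^2},\\
\E[(\hat s_{\mathbb U}(X)-s(X))^2]
 &\le\frac{\sigma^2(k+1)}n+\frac{6C^2}{(k+1)^2}+o\Big(\frac kn\Big).
\end{align*}
\fin
\end{prop}

Following \cite{Genuer10}, we call these three quantities the variance, the
bias and the risk.

\section{Risk bounds for forests}\label{forests}

\subsection{Forest definition}

Let $\mathbb U^1,\mathbb U^2,\dots$ be independent copies of $\mathbb U$,
independent of $X$ and of the data. The forest with $q=q(n)\ge1$ trees and
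its population version are
\[
\hat s=\frac1q\sum_{l=1}^q\hat s_{\mathbb U^l},
\qquad
\tilde s=\frac1q\sum_{l=1}^q\tilde s_{\mathbb U^l}.
\]

\subsection{Variance of a forest}

\begin{theo}\label{var}
There is an absolute constant $\kappa\le 2/3$ such that, if $k\to\infty$ and
$k/n\to0$, then, uniformly in $q\ge1$,
\begin{equation}\label{exact}
\E[(\hat s(X)-\tilde s(X))^2]
=\Big(\kappa+\frac{1-\kappa}q\Big)\frac{\sigma^2(k+1)}n+o\Big(\frac kn\Big).
\end{equation}
In particular, if $q\to\infty$, or merely $q\ge4$, then
\begin{equation}\label{genuer}
\E[(\hat s(X)-\tilde s(X))^2]
\le\frac34\,\frac{\sigma^2(k+1)}n+o\Big(\frac kn\Big).
\end{equation}
\fin
\end{theo}

Inequality \eqref{genuer} for $q\to\infty$ is Theorem~2 of \cite{Genuer10}.
The value of $\kappa$ plays no part in its proof, but it is easy to compute,
and it agrees with the Mondrian constant of \cite{CKU}.

\begin{prop}\label{constant}
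$\kappa=(4-4\log2)/3\approx0.409$. \fin
\end{prop}

Since $(1+\kappa)/2<3/4$, two trees are in fact enough for \eqref{genuer}.

\subsection{Bias and risk of a forest}

\begin{theo}\label{risk}
For all $k$ and $q$, we have $\E[(\tilde s(X)-s(X))^2]\le 6C^2/(k+1)^2$. If
$k\to\infty$ and $k/n\to0$, then, uniformly in $q\ge1$,
\[
\E[(\hat s(X)-s(X))^2]
\le\Big(\kappa+\frac{1-\kappa}q\Big)\frac{\sigma^2(k+1)}n
+\frac{6C^2}{(k+1)^2}+o\Big(\frac kn\Big).
\]
\fin
\end{theo}

Theorem~3 of \cite{Genuer10} assumes $q\to\infty$ and $\mu\le M$, and has
the constants $3/4$ and $6MC^2$. It follows from Theorem~\ref{risk}, because
an upper bound $M$ for a density on $[0,1]$ is at least $1$. We also recover
the minimax rate for Lipschitz functions.

\begin{cor}
If $k+1=\lceil n^{1/3}\rceil$, then $\E[(\hat s(X)-s(X))^2]=O(n^{-2/3})$,
whatever the number of trees. \fin
\end{cor}

\section{Conclusion}\label{conclusion}

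The variance reduction comes from the fact that two independent cells around
the test point overlap only in part. Turning this into a proof requires only
the limit law of these cells and the number of cells in a tree. Like the
theorem of \cite{Genuer10}, our statements concern a fixed design density
and specify no rate for the term $o(k/n)$. A rate would call for
quantitative estimates such as those of \cite{CKU}.

\section{Proofs}\label{proofs}

Let $A_l$ be the cell of $\mathbb U^l$ that contains $X$, and put
$N_l=N(A_l)$ and $N_{12}=N(A_1\cap A_2)$. Apart from Slutsky's lemma and the
continuous mapping theorem, we use one textbook fact
\cite[Theorem~3.5]{Billingsley}: \emph{if $T_n\Rightarrow T$ and $(T_n)$ is
uniformly integrable, then $\E T_n\to\E T$.}

\subsection{Proof of Theorem~\ref{var}}

Let $L_1,R_1,L_2,R_2$ be independent standard exponential variables,
independent of $X$, and define
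\[
G_l=L_l+R_l,\qquad G_{12}=\min(L_1,L_2)+\min(R_1,R_2),\qquad
\kappa=\E\Big[\frac{G_{12}}{G_1G_2}\Big].
\]
The densities of $G_1$ and $G_1+G_2$ are $te^{-t}$ and $t^3e^{-t}/6$. Hence
$\E[1/G_1]=1$ and, since $G_{12}\le\min(G_1,G_2)$,
\[
\kappa\le\E\Big[\frac1{\max(G_1,G_2)}\Big]
\le\E\Big[\frac2{G_1+G_2}\Big]=\frac23 .
\]

\begin{lem}\label{local}
We have $|A_1|\to0$ in probability, and
\[
\frac kn\,(N_1,N_2,N_{12})\Rightarrow\mu(X)\,(G_1,G_2,G_{12}).
\]
\fin
\end{lem}

By dominated convergence, it is enough to prove this given $X=x$, for each
$x\in(0,1)$. Write $A_l=(x-a_l,x+b_l]$. For $u,v\ge0$, we have $a_l>u$ and
$b_l>v$ exactly when $[x-u,x+v]$ lies in $(0,1)$ and contains no point of
$\mathbb U^l$. Thus
\begin{equation}\label{cell}
\P(a_l>u,\ b_l>v)=(1-u-v)^k\,\one_{\{u<x,\ v<1-x\}} .
\end{equation}
Evaluated at $(u/k,v/k)$, this tends to $e^{-u-v}$. The trees are
independent, so $k(a_1,b_1,a_2,b_2)\Rightarrow(L_1,R_1,L_2,R_2)$, and
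therefore
\[
k\,(|A_1|,|A_2|,|A_1\cap A_2|)\Rightarrow(G_1,G_2,G_{12}).
\]
Let $I$ be one of these three intervals. It contains $x$ and $k|I|$ is
tight. So $|I|\to0$ and, by continuity of $\mu$, $kp(I)-\mu(x)k|I|\to0$,
both in probability. Given the partitions, $N(I)$ is binomial with
parameters $n$ and $p(I)$, and Chebyshev's inequality gives, for $\delta>0$,
\[
\P\Big(\Big|\frac knN(I)-kp(I)\Big|>\delta\Big)
\le\E\Big[\min\Big(1,\ \frac kn\,\frac{kp(I)}{\delta^2}\Big)\Big]\to0,
\]
because $kp(I)$ is tight and $k/n\to0$. Slutsky's lemma completes the proof
of Lemma~\ref{local}.

\medskip

The next lemma is the key step.

\begin{lem}\label{ui}
The variables $\displaystyle Z_n=\frac nk\,\frac1{N_1+1}$ are uniformly
integrable. \fin
\end{lem}

A binomial variable $B$ with parameters $n$ and $p>0$ satisfies the
classical bound (see \cite[Lemma~4.1]{GKKW})
\[
\E\Big[\frac1{B+1}\Big]=\int_0^1\E[t^B]\,dt=\int_0^1(1-p+pt)^n\,dt
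\le\frac1{np}.
\]
Given $\mathbb U^1$, the test point falls in each of the $k+1$ cells $A$
with probability $p(A)$, independently of the data. Hence
\[
\E Z_n\le\frac nk\,\E\Big[\sum_A p(A)\,\frac1{np(A)}\Big]=\frac{k+1}k .
\]
On the other hand, Lemma~\ref{local} gives $Z_n\Rightarrow Z=1/(\mu(X)G_1)$,
and $\E Z=1$ because $\E[1/\mu(X)]=\int_0^1dx=1$. No mass is lost in the
limit, and the usual argument \cite[Theorem~3.6]{Billingsley} applies: for
$t>0$,
\[
\limsup_n\E[(Z_n-t)_+]=\limsup_n\big(\E Z_n-\E[\min(Z_n,t)]\big)
\le1-\E[\min(Z,t)],
\]
and the right-hand side tends to $0$ as $t\to\infty$. Since
$Z_n\one_{\{Z_n>2t\}}\le2(Z_n-t)_+$ and each $Z_n$ is bounded,
Lemma~\ref{ui} follows.

\medskip

The three limits in Lemma~\ref{local} are almost surely positive. So
$\P(N_1=0)\to0$, and by continuous mapping and Slutsky's lemma,
\[
\frac nk\,\frac1{N_1}\Rightarrow Z,\qquad
\frac nk\,\frac{N_{12}}{N_1N_2}\Rightarrow\frac{G_{12}}{\mu(X)G_1G_2},\qquad
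\frac nk\Big(\frac{|A_1|^2}{N_1}+\one_{\{N_1=0\}}\Big)\Rightarrow0 .
\]
Each left-hand side lies between $0$ and $2Z_n$, because $N_{12}\le N_2$ and
$|A_1|\le1$. By Lemma~\ref{ui} the expectations converge:
\begin{equation}\label{limits}
\frac nk\,\E\Big[\frac1{N_1}\Big]\to1,\quad
\frac nk\,\E\Big[\frac{N_{12}}{N_1N_2}\Big]\to\kappa,\quad
\frac nk\,\E\Big[\frac{|A_1|^2}{N_1}+\one_{\{N_1=0\}}\Big]\to0 .
\end{equation}

It remains to express the variance through these three quantities. Write
$\hat s(X)=\bar s+\sum_iW_i\eps_i$, where
\[
W_i=\frac1q\sum_{l=1}^q\frac{\one_{\{X_i\in A_l\}}}{N_l},\qquad
\bar s=\frac1q\sum_{l=1}^q\bar s_l,\qquad
\bar s_l=\frac1{N_l}\sum_{i:\,X_i\in A_l}s(X_i).
\]
The $\eps_i$ are centered, and independent of each other and of
$(W_1,\dots,W_n,\bar s,\tilde s(X))$. Hence
\begin{equation}\label{split}
\E[(\hat s(X)-\tilde s(X))^2]
=\sigma^2\,\E\Big[\sum_iW_i^2\Big]+\E[(\bar s-\tilde s(X))^2].
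\end{equation}
For the first term, $\sum_iW_i^2=q^{-2}\sum_{l,m}N(A_l\cap A_m)/(N_lN_m)$.
Separating $l=m$ from $l\ne m$ and using \eqref{limits}, we get
\begin{equation}\label{noise}
\E\Big[\sum_iW_i^2\Big]
=\frac1q\,\E\Big[\frac1{N_1}\Big]
+\frac{q-1}q\,\E\Big[\frac{N_{12}}{N_1N_2}\Big]
=\Big(\kappa+\frac{1-\kappa}q+o(1)\Big)\frac kn .
\end{equation}
For the second term, condition on $X$, on $\mathbb U^1$ and on the set
$\{i:X_i\in A_1\}$. If $N_1\ge1$, then $\bar s_1$ is the average of $N_1$
independent variables with mean $\tilde s_{\mathbb U^1}(X)$ and variance at
most $C^2|A_1|^2$. If $N_1=0$, then $\bar s_1=0$. By convexity of the square
and \eqref{limits},
\begin{align*}
\E[(\bar s-\tilde s(X))^2]
&\le\E[(\bar s_1-\tilde s_{\mathbb U^1}(X))^2]\\
&\le C^2\,\E\Big[\frac{|A_1|^2}{N_1}\Big]+\|s\|_\infty^2\,\P(N_1=0)
=o\Big(\frac kn\Big).
\end{align*}
The limits \eqref{limits} do not involve $q$, and $1/n=o(k/n)$, so
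\eqref{exact} holds uniformly in $q$. Finally, for $q\ge4$ we have
$\kappa+(1-\kappa)/q\le2/3+1/(3q)\le3/4$, which gives \eqref{genuer}.
Theorem~\ref{var} is proved.

\begin{rem}
Continuity of $\mu$ served only to ensure that $p(I)/|I|\to\mu(x)$ when an
interval $I$ containing $x$ shrinks. For any density this holds at almost
every $x$, by Lebesgue's differentiation theorem. The results of this paper
therefore hold for every density that is positive almost everywhere on
$[0,1]$.
\end{rem}

\subsection{Proof of Theorem~\ref{risk}}

As in \cite{AG14}, we use the moments of the distances from the test point
to the ends of its cell. Put $J=\int_0^1t(1-t)^k\,dt=1/((k+1)(k+2))$. Given
$X=x$, formula \eqref{cell} yields
\[
\E[a_1^2]=\int_0^\infty2u\,\P(a_1>u)\,du\le2J,\qquad
\E[a_1b_1]=\iint_{u,v>0}\P(a_1>u,\,b_1>v)\,du\,dv\le J,
\]
and likewise $\E[b_1^2]\le2J$. Hence $\E[|A_1|^2]\le6J\le6/(k+1)^2$.

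Any average of values of $s$ on $A_1$ is within $C|A_1|$ of $s(X)$. This
applies to $\tilde s_{\mathbb U^1}(X)$, and to $\bar s_1$ when $N_1\ge1$. So,
by convexity and \eqref{limits},
\begin{align*}
\E[(\tilde s(X)-s(X))^2]&\le C^2\,\E[|A_1|^2]\le\frac{6C^2}{(k+1)^2},\\
\E[(\bar s-s(X))^2]&\le C^2\,\E[|A_1|^2]+\|s\|_\infty^2\,\P(N_1=0)
\le\frac{6C^2}{(k+1)^2}+o\Big(\frac kn\Big).
\end{align*}
The first line is the bias bound. Because of empty cells, the risk need not
be exactly the sum of the variance and the bias, so we treat it directly.
The argument for \eqref{split} also gives
\[
\E[(\hat s(X)-s(X))^2]=\sigma^2\,\E\Big[\sum_iW_i^2\Big]+\E[(\bar s-s(X))^2],
\]
and the risk bound follows from \eqref{noise} and the second line above.

\subsection{Proof of Proposition~\ref{constant}}

By symmetry between left and right, $\kappa=2\,\E[\min(R_1,R_2)/(G_1G_2)]$.
Given $G_1=g$ and $G_2=h$, the variables $R_1$ and $R_2$ are independent and
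uniform on $(0,g)$ and $(0,h)$. For $g\le h$, their minimum has mean
\[
\int_0^g\Big(1-\frac tg\Big)\Big(1-\frac th\Big)dt=\frac g2-\frac{g^2}{6h}.
\]
The pair $(G_1,G_2)$ has density $gh\,e^{-g-h}$. Using the symmetry in
$(g,h)$, then setting $g=rh$ and integrating in $h$, we obtain
\[
\kappa=4\iint_{0<g<h}\Big(\frac g2-\frac{g^2}{6h}\Big)e^{-g-h}\,dg\,dh
=4\int_0^1\frac{r-r^2/3}{(1+r)^3}\,dr .
\]
Since $\int_0^1r(1+r)^{-3}dr=1/8$ and $\int_0^1r^2(1+r)^{-3}dr=\log2-5/8$,
this equals $(4-4\log2)/3$.

\end{document}
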